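\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\RD}{\textsc{resolve-delegation}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{Two Rounds Suffice: A Short NP-Hardness Proof for\\ Optimal Time-Conscious and Confluent Delegation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In temporal Liquid Democracy, voters revise their delegations over several rounds, and earlier approvals can rescue ballots that would otherwise be lost. Markakis and Papasotiropoulos introduced this model. Their main theorem states that maximizing the voters' total utility over time-conscious and confluent delegations is NP-hard, even with retrospective trust and Borda scores. Their argument builds on the hardness of a temporal spanning tree problem. We give a short, direct proof from \textsc{independent set}, using a gadget known from the study of temporal arborescences. Our elections have only two rounds, and nobody approves more than two voters in a round. For such elections, the same reduction excludes a polynomial-time approximation scheme unless P${}={}$NP. Under the Exponential Time Hypothesis, it also excludes exact algorithms that are subexponential in the number of delegating voters.
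\end{abstract}

\section{Introduction}

Liquid Democracy lets each voter either cast a ballot or pass it to someone she trusts, who may pass it on again. A ballot is lost if it enters a cycle or reaches an abstainer. When the vote is preceded by a period of deliberation, such a ballot can sometimes be saved by an approval that its owner expressed earlier. Markakis and Papasotiropoulos~\cite{MP} formalized this idea. They asked for \emph{delegation rules}, which route the ballot of every delegating voter to a casting voter, with the following two properties.

\head{Time-Conscious Delegation Rules.} A voter who approves a representative in some round endorses only choices that the representative has made by then. A ballot that follows this approval must therefore continue along an approval from the same round or an earlier one.

\head{Confluent Delegation Rules.} Each voter receives a single instruction. If she delegates, then her own ballot and all ballots entrusted to her leave along the same approval.

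\smallskip
The main result of~\cite{MP} is that maximizing total utility subject to both properties is NP-hard. This note gives a simpler proof of that result.

\subsection{Contribution}

We turn a graph into a two-round election with one voter for each vertex, one for each edge, and three more. A vertex voter gains one unit of utility by delegating in the second round, but she then cannot carry the ballot of any edge voter. The vertex voters who can gain this unit simultaneously are exactly the independent sets of the graph. This observation is the entire proof, and the only external fact it needs is the NP-hardness of \textsc{independent set}.

The resulting Theorem~\ref{thm:main} meets every restriction announced in~\cite{MP}: retrospective trust, Borda scores, at most one change of mind per voter, and at most two preference groups per round. It also limits the deliberation to two rounds and each approval set to two voters. Since the reduction determines the optimum exactly, it gives conditional lower bounds on approximation and on running time for the same elections (Corollary~\ref{cor:bounds}).

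\subsection{Related Work}

The model and the hardness theorem are due to Markakis and Papasotiropoulos~\cite{MP}, who extend the ranked delegations of Brill et al.~\cite{Brill}. Their proof, the only earlier one known to us, reduces from the minimum temporal spanning tree problem of Huang, Fu and Liu~\cite{Huang}. We compare the two arguments in Section~\ref{sec:hard}. From~\cite{MP} we borrow the device of ranking an abstainer last in order to raise a Borda score.

Time-respecting arborescences go back to Kempe, Kleinberg and Kumar~\cite{KKK}. Axiotis and Fotakis~\cite{AF} proved strong inapproximability for their minimum-weight version in undirected temporal graphs. Their reduction from \textsc{directed steiner tree} already trades cheap late edges against costly early ones, with a number of time labels that grows with the instance.

The construction closest to ours is that of Ito et al.~\cite[Theorem~3]{Ito}. They reduce \textsc{vertex cover} to a different problem, that of finding a shortest sequence of arc exchanges between two time-respecting arborescences. Each vertex is given an early and a late arc, and an edge can be attached to an endpoint only if that endpoint uses its early arc. Our gadget is essentially this one, and we do not claim it as new. What we add is that it can be realized by Borda rankings in two rounds, and that it then proves the theorem of~\cite{MP} with no intermediate problem.

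\section{Temporal Liquid Democracy Elections}

We recall the model of~\cite{MP}. A set $V$ of voters deliberates in rounds $1,\dots,L$. In any round, a voter may declare, irrevocably, that she will cast a ballot. Until she does so, voter $v$ submits in each round $t$:
\begin{itemize}
\item a possibly empty set $S_v^t\subseteq V\setminus\{v\}$ of approved voters;
\item a weak ranking of $S_v^t$, with a positive integer score for each group of tied voters;
\item a trust horizon $\delta_v^t\in\{0,\dots,t-1\}$.
\end{itemize}
Under \emph{Borda scoring}, the last group scores $1$, the group above it scores $2$, and so on. A profile has \emph{retrospective trust} if $\delta_v^t=t-1$ throughout. Voters who declare that they will vote are \emph{casting}. Any other voter $v$ is \emph{abstaining} if $S_v^L=\emptyset$, and \emph{delegating} otherwise. We write $A$ and $D$ for the sets of abstaining and delegating voters.

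\head{Elections as Temporal Graphs.} An election is represented by a directed multigraph on $V\cup\{\triangledown\}$, in which each edge has a weight and an interval of rounds when it is available. An approval $u\in S_v^t$ by a non-casting voter $v$ is an edge $(v,u)$, available in round $t$ and weighted by its score. A casting voter has a single outgoing edge. It leads to $\triangledown$, has weight $0$, and is available from her declaration onwards. A \emph{temporal path} is a directed path $v_1,\dots,v_{\ell+1}$ together with rounds $t_1,\dots,t_\ell$ such that its $i$-th edge is available in round $t_i$. A \emph{solution} gives each delegating voter a temporal path from herself to $\triangledown$.

\head{Axiomatic Principles.} A solution is
\begin{enumerate}
\item \emph{time-conscious} if each of its paths satisfies $t_i\ge t_{i+1}\ge t_i-\delta_{v_i}^{t_i}$ for all $i<\ell$;
\item \emph{confluent} if the union of its paths is a tree that is directed towards $\triangledown$ and spans $V\setminus A$.\footnote{It is natural to include in this union the edge to $\triangledown$ of a casting voter who receives no delegation. The proof of Theorem~\ref{thm:main} is valid whether or not one does so.}
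\end{enumerate}
In particular, all paths of a confluent solution that visit a voter leave her along the same edge.

\head{Electorate's Satisfaction.} The utility of a delegating voter is the weight of the first edge of her path. The \emph{satisfaction} of a solution is the sum of these utilities. We study the following problem.

\begin{center}
\begin{tabular}{lp{10.5cm}}
\toprule
\multicolumn{2}{c}{\RD{} (time-conscious and confluent)}\\
\midrule
\textbf{Instance:} & The temporal graph of an election, with its trust horizons.\\
\textbf{Goal:} & Among the time-conscious and confluent solutions, find one of maximum satisfaction.\\
\bottomrule
\end{tabular}
\end{center}

\head{Example.} Take two rounds and Borda scores. Ann and Ben vote from the start, and Eve abstains throughout. Cleo approves only Ann in round~1, and ranks Ben above Eve in round~2. Dan approves only Cleo in round~1, and only Eve in round~2. On her own, Cleo would delegate to Ben and obtain utility~$2$. However, Dan's ballot can be saved only by his first-round approval of Cleo, and time-consciousness then sends it to Ann. Confluence sends Cleo's ballot to Ann as well, so her utility is~$1$. Cleo loses one unit by serving Dan, and she could serve any number of voters like him at no further loss.

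\section{Computational Complexity of Resolving Delegations}
\label{sec:hard}

The conflict in the example is enough to make the problem hard. The instances below have two rounds and approval sets of size at most two. Consequently, no voter changes her mind more than once or uses more than two preference groups in a round.

\begin{thm}\label{thm:main}
Time-conscious and confluent \RD{} is NP-hard. This holds already for profiles with retrospective trust and Borda scores in which $L=2$ and each voter approves at most two others per round.
\end{thm}

\begin{proof}
We reduce from \textsc{independent set}, which is NP-hard~\cite{Karp}. Given a graph $H=(N,F)$ and an integer $r$, this problem asks whether $\alpha(H)\ge r$, where $\alpha(H)$ is the largest number of pairwise non-adjacent vertices. We may assume that $F\neq\emptyset$.

Build a two-round election with retrospective trust on the voters $N\cup F\cup\{c_1,c_2,a\}$. Voters $c_1$ and $c_2$ declare in round~1 that they will vote, and $a$ never approves anyone. The others submit the following rankings, whose Borda scores are shown in parentheses.
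\begin{center}
\begin{tabular}{lll}
\toprule
Voter & Round 1 & Round 2\\
\midrule
$x\in N$ & $c_1\ (1)$ & $c_2\ (2)\ \succ\ a\ (1)$\\
$f=\{x,y\}\in F$ & $x\ (1)\ \sim\ y\ (1)$ & $a\ (1)$\\
\bottomrule
\end{tabular}
\end{center}
Thus $D=N\cup F$ and $A=\{a\}$. No path to $\triangledown$ visits $a$, who has no outgoing edge. Hence, in any solution, each $f\in F$ delegates to one of her endpoints in round~1, and each $x\in N$ delegates either to $c_1$ in round~1 or to $c_2$ in round~2. Let $I$ be the set of voters in $N$ whose own path starts with the edge to $c_2$. They have utility $2$ and all other delegating voters have utility $1$, so the satisfaction is $|N|+|F|+|I|$.

For the forward direction, take a maximum independent set $J$. Send each $x\in J$ to $c_2$ in round~2, and each $x\in N\setminus J$ to $c_1$ in round~1. Send each $f\in F$ in round~1 to an endpoint outside $J$, and from there to $c_1$. Let $c_t$ use her edge to $\triangledown$ in round $t$. Each path stays within one round, so the solution is time-conscious. Both $c_1$ and $c_2$ are reached, since $\emptyset\ne J\ne N$. Every voter except $a$ thus has exactly one outgoing edge in the union of the paths and reaches $\triangledown$, so the solution is confluent. It has $I=J$.

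For the reverse direction, take any time-conscious and confluent solution and any $f\in F$. The path of $f$ enters an endpoint $x$ in round~1. By time-consciousness it leaves $x$ in round~1, hence along $(x,c_1)$. By confluence, the path of $x$ also starts with $(x,c_1)$, so $x\notin I$. Every edge of $H$ therefore has an endpoint outside $I$, that is, $I$ is independent.

It follows that the maximum satisfaction is
\begin{equation}\label{eq:opt}
\mathrm{OPT}=|N|+|F|+\alpha(H).
\end{equation}
The election is built in polynomial time, and $\alpha(H)\ge r$ if and only if $\mathrm{OPT}\ge |N|+|F|+r$.
\end{proof}

\head{Variants.} The proof never uses the values of the trust horizons. Identity~\eqref{eq:opt} therefore holds for all of them, including the case where every horizon is $0$. One may also merge $c_1$ and $c_2$ to obtain a single casting voter. The edges $(x,c_1)$ and $(x,c_2)$ then become parallel, and the argument is unchanged because a tree contains at most one of them. The number of rounds cannot be lowered unless P${}={}$NP. For $L=1$ every path is time-conscious, and the problem reduces to finding an optimum branching~\cite{Edmonds}, as in~\cite[Theorem~2]{MP}.

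\head{Comparison with the Earlier Proof.} The proof in~\cite{MP} first imports the hardness of a restricted temporal spanning tree problem. It then reverses the edges, complements the weights, pads the rankings, and translates trees and their costs in both directions. The argument above needs no result on temporal graphs and no translation between trees or weights.

It also avoids a difficulty with the imported restriction. In the subfamily described in the July 2023 version of~\cite{MP}, all weights are $1$ or $2$, and every arc has a copy of weight $1$ in the last round. Paths are allowed to use equal consecutive times. Any spanning arborescence made of these copies is then time-respecting and optimal, so this subfamily, read literally, is easy. Theorem~\ref{thm:main} confirms that the result of~\cite{MP} holds with all its announced restrictions.

\smallskip
Identity~\eqref{eq:opt} also transfers known lower bounds for \textsc{independent set}. The short calculation is in Appendix~\ref{app}.

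\begin{cor}\label{cor:bounds}
Consider time-conscious and confluent \RD{} on the profiles of Theorem~\ref{thm:main}.
\begin{itemize}
\item[(a)] There is an $\varepsilon>0$ such that, unless P${}={}$NP, no polynomial-time algorithm guarantees satisfaction at least $(1-\varepsilon)\mathrm{OPT}$.
\item[(b)] Unless the Exponential Time Hypothesis fails, no exact algorithm runs in time $2^{o(|D|)}$ times a polynomial in the input size.
\end{itemize}
\end{cor}

Part (b) complements~\cite[Theorem~5]{MP}, which gives a running time of $3^{|D|}$ times a polynomial under retrospective trust.

\section{Conclusions}

Time-consciousness forces a representative to act on an early approval, and confluence makes her bear the resulting loss of utility. Choosing who bears this loss is a covering problem, already with two rounds and Borda scores. For these elections it would be interesting to determine the best approximation ratio achievable in polynomial time, and the best base of the exponential in $|D|$.

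\begin{thebibliography}{99}

\bibitem{AK} P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs. \emph{Theoretical Computer Science}, 237:123--134, 2000.

\bibitem{AF} K.~Axiotis and D.~Fotakis. On the size and the approximability of minimum temporally connected subgraphs. In \emph{ICALP}, 2016. arXiv:1602.06411.

\bibitem{Brill} M.~Brill, T.~Delemazure, A.-M.~George, M.~Lackner, and U.~Schmidt-Kraepelin. Liquid democracy with ranked delegations. In \emph{AAAI}, 2022.

\bibitem{Cygan} M.~Cygan, F.~V.~Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{Edmonds} J.~Edmonds. Optimum branchings. \emph{Journal of Research of the National Bureau of Standards}, 71B:233--240, 1967.

\bibitem{Huang} S.~Huang, A.~W.-C.~Fu, and R.~Liu. Minimum spanning trees in temporal graphs. In \emph{SIGMOD}, pages 419--430, 2015.

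\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{Ito} T.~Ito, Y.~Iwamasa, N.~Kamiyama, Y.~Kobayashi, Y.~Kobayashi, S.~Maezawa, and A.~Suzuki. Reconfiguration of time-respecting arborescences. arXiv:2305.07262, 2023.

\bibitem{Karp} R.~M.~Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KKK} D.~Kempe, J.~Kleinberg, and A.~Kumar. Connectivity and inference problems for temporal networks. \emph{Journal of Computer and System Sciences}, 64:820--842, 2002.

\bibitem{MP} E.~Markakis and G.~Papasotiropoulos. As time goes by: Adding a temporal dimension towards resolving delegations in liquid democracy. arXiv:2307.12898, 2023.

\end{thebibliography}

\appendix
\section{Missing Proof from Section~\ref{sec:hard}}
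\label{app}

\subsection{Proof of Corollary~\ref{cor:bounds}}

(a) There is a $\gamma>0$ such that, unless P${}={}$NP, no polynomial-time algorithm finds an independent set of size at least $(1-\gamma)\alpha(H)$ in every graph $H$ of maximum degree at most $3$~\cite{AK}. In such a graph, greedy selection shows that $|N|\le4\alpha(H)$, and hence $|F|\le\frac32|N|\le6\alpha(H)$. By~\eqref{eq:opt}, $\mathrm{OPT}\le11\alpha(H)$.

Take a time-conscious and confluent solution of satisfaction at least $(1-\varepsilon)\mathrm{OPT}$. Its set $I$ is independent, can be read off in polynomial time, and satisfies
\[
|I|\ \ge\ (1-\varepsilon)\mathrm{OPT}-|N|-|F|\ =\ \alpha(H)-\varepsilon\,\mathrm{OPT}\ \ge\ (1-11\varepsilon)\,\alpha(H).
\]
The claim follows with $\varepsilon=\gamma/11$.

(b) Under the Exponential Time Hypothesis, $\alpha(H)$ cannot be computed in time $2^{o(|N|+|F|)}$; see~\cite{IPZ} and~\cite[Chapter~14]{Cygan}. Our election has size polynomial in $|D|=|N|+|F|$, and by~\eqref{eq:opt} its optimum determines $\alpha(H)$. An algorithm as in (b) would therefore contradict this bound.\hfill$\qed$

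\end{document}
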